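# Stabilizing dynamical systems from data of unstable dynamics: a short proof via left eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work gives a short proof of the theorem of Werner and Peherstorfer that a controller inferred from data of the unstable dynamics alone stabilizes the whole system. The proof rests on the observation that such a controller cannot create an unstable left eigenvector outside the unstable left eigenspace of the open loop. The stable dynamics are therefore never examined, and no change of coordinates is needed. The linear statement is obtained without a stabilizability assumption. The nonlinear statement is obtained under the premise of the original work that the unstable modes omitted from the controller are never excited, which is automatic for stabilizable models. A counterexample shows that the nonlinear statement is false if this premise is imposed on the linearization only.

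**Keywords:** stabilizing feedback, data informativity, partial stabilization, nonlinear systems

## 1 Introduction

High-dimensional systems often have only a few unstable modes. Context-aware controller inference [12] uses this to stabilize them from few samples. The data are projected with a basis matrix $W$ of the unstable left eigenspace, a low-dimensional controller $\widehat K$ is inferred, and $K=\widehat K W^{\mathsf T}$ is applied to the full system. The main result [12, Thm. 1] states that $K$ stabilizes the linearized system and, locally, the nonlinear system. In this work, we give a shorter and self-contained proof.

That such a lifted controller stabilizes a linear model is classical in partial pole assignment [3, 9]. It is also a case of the eigenvalue perturbation theorems of Brauer and Rado [1, 8]; see [6] for the rank-one case. The proof in [12] completes $W$ to a basis, transforms the closed loop to block triangular form, identifies the spectrum of the complementary block and transforms back. It treats unexcited modes by passing to a modified model as in [13], and it quotes the principle of linearized stability [7, Sec. 10.1]. The shortest accounts that we know are [10, Sec. 2.2] and the explanation of [5, Prop. 3.4], where the complementary block is stable by detectability. Both use the block triangular form, and both concern only stabilizable linear models in discrete time.

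We avoid the complementary block altogether. Suppose that the rows of $W^{\mathsf T}$ are a basis of the whole unstable left eigenspace of $A$, and let $y(A+BK)=\lambda y$ with $y\neq0$ and $\lambda$ unstable. Then
$$
y(A-\lambda I)=-(yB\widehat K)\,W^{\mathsf T}
$$
lies in that eigenspace. By the definition of generalized eigenvectors, so does $y$. Hence $y=\widehat yW^{\mathsf T}$, and $\widehat y$ is an unstable left eigenvector of the reduced closed loop, which has none. Testing with left eigenvectors goes back to Hautus [4], but we have not seen it used in this way to lift controllers. The same argument covers unexcited modes without modifying the model. The two other steps of the proof are not new: the use of data informativity follows [11, 12], and the passage to the nonlinear system is the classical contraction argument, which we write out.

One point in the statement needs care. In [12], unstable modes are omitted from $W$ on the grounds that they are never excited. For the nonlinear conclusion, this premise has to refer to the nonlinear system, and we state it that way. Section 4, which is not needed for the proof, shows that the conclusion is false otherwise and determines how far the premise can be relaxed.

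## 2 Preliminaries

### 2.1 Stabilizing systems and their linearizations

We write $\sigma x(t)$ for $\frac{\mathrm d}{\mathrm dt}x(t)$ in continuous time and for $x(t+1)$ in discrete time. Alternatives in parentheses refer to discrete time. Consider
$$
\sigma x^{\mathrm n}=f(x^{\mathrm n},u^{\mathrm n}),\qquad x^{\mathrm n}(t)\in\mathbb R^N,\quad u^{\mathrm n}(t)\in\mathbb R^p, \tag{1}
$$
with a steady state $(\bar x,\bar u)$, so that $f(\bar x,\bar u)=0$ (or $f(\bar x,\bar u)=\bar x$). It suffices that $f$ is continuously differentiable near $(\bar x,\bar u)$; in [12], it is analytic. The Jacobians $A=\partial_{\mathrm x}f(\bar x,\bar u)$ and $B=\partial_{\mathrm u}f(\bar x,\bar u)$ define the linearized model
$$
\sigma x=Ax+Bu. \tag{2}
$$
An initial state is *feasible* if $x(0)$, respectively $x^{\mathrm n}(0)-\bar x$, lies in a given subspace $\mathcal X_0$ with basis matrix $X_0$.

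A controller $K$ *stabilizes the linearized system* if $u=Kx$ gives $x(t)\to0$ for all feasible initial states. It *locally stabilizes the steady state* if $u^{\mathrm n}=K(x^{\mathrm n}-\bar x)+\bar u$ gives $x^{\mathrm n}(t)\to\bar x$ for all feasible initial states near $\bar x$.

A number $\lambda\in\mathbb C$ is *unstable* if $\operatorname{Re}\lambda\ge0$ (or $|\lambda|\ge1$). A matrix $M$ is *stable* if it has no unstable eigenvalue, in which case $e^{tM}\to0$ (or $M^t\to0$). The model $(A,B)$ is *stabilizable* if $A+BK$ is stable for some $K$.

### 2.2 Left eigenspaces of unstable dynamics

The *unstable left eigenspace* of $A$ is the sum of the generalized left eigenspaces of its unstable eigenvalues, that is,
$$
\mathcal L=\big\{y\in\mathbb C^{1\times N}\ \big|\ y(A-\mu_1I)\cdots(A-\mu_kI)=0\text{ for some unstable }\mu_1,\dots,\mu_k\big\}.
$$
Adding $\lambda$ to the list $\mu_1,\dots,\mu_k$ shows that
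$$
\lambda\text{ unstable and }y(A-\lambda I)\in\mathcal L\quad\Longrightarrow\quad y\in\mathcal L. \tag{3}
$$

The unstable modes of (2) that neither inputs nor feasible initial states can excite form the subspace
$$
\mathcal Z=\big\{y\in\mathcal L\ \big|\ yA^kB=0\text{ and }yA^kX_0=0\text{ for all }k\ge0\big\}.
$$
We call them the *omitted modes*. They are the unstable modes of the block $A_{33}$ in the Kalman form [12, Eq. (16)], which are left out of the minimal eigenspace there.

Both $\mathcal L$ and $\mathcal Z$ are closed under conjugation and so have real bases. Let the rows of $Z^{\mathsf T}$ be a real basis of $\mathcal Z$. A *minimal basis matrix* is a matrix $W\in\mathbb R^{N\times r}$ such that the rows of $W^{\mathsf T}$ and $Z^{\mathsf T}$ together are a basis of $\mathcal L$. Both spaces are invariant under multiplication by $A$, so there are real matrices $\widehat A$, $C$ and $\Lambda$ with
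$$
W^{\mathsf T}A=\widehat AW^{\mathsf T}+CZ^{\mathsf T},\qquad Z^{\mathsf T}A=\Lambda Z^{\mathsf T},\qquad Z^{\mathsf T}B=0, \tag{4}
$$
and all eigenvalues of $\Lambda$ are unstable.

Set $\mathcal V=\ker Z^{\mathsf T}$, which contains $\mathcal X_0$. Since $\sigma Z^{\mathsf T}x=\Lambda Z^{\mathsf T}x$ for every input, trajectories of (2) that start in $\mathcal V$ stay there. If no modes are omitted, then $Z$ is empty and $\mathcal V=\mathbb R^N$.

### 2.3 Problem formulation

A data triplet $(U_-,X_-,X_+)$ holds, column by column, values of $u$, $x$ and $\sigma x$ along trajectories of (2) with feasible initial states. Thus
$$
X_+=AX_-+BU_-\qquad\text{and}\qquad Z^{\mathsf T}X_-=0. \tag{5}
$$
Let $\widehat X_\pm=W^{\mathsf T}X_\pm$. Following [11], the reduced triplet $(U_-,\widehat X_-,\widehat X_+)$ is *informative for stabilization with* $\widehat K\in\mathbb R^{p\times r}$ if $F+G\widehat K$ is stable for every real pair $(F,G)$ with $\widehat X_+=F\widehat X_-+GU_-$. This is the inclusion $\widehat\Sigma_{\mathrm{i/s}}\subseteq\widehat\Sigma_{\widehat K}$ of [12]. The task is to deduce from it that $\widehat KW^{\mathsf T}$ stabilizes (2) and (1).

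## 3 Lifting controllers inferred from unstable dynamics

The following theorem is [12, Thm. 1], with the premise on the omitted modes written out.

**Theorem 1.** *Let $(U_-,X_-,X_+)$ be sampled from the linearization (2) of (1), and let $W$ be a minimal basis matrix. If $(U_-,\widehat X_-,\widehat X_+)$ is informative for stabilization with $\widehat K$, then the following holds for $K=\widehat KW^{\mathsf T}$.*

*(a) The controller $K$ stabilizes the linearized system.*

*(b) There is an $\epsilon>0$ such that $x^{\mathrm n}(t)\to\bar x$ exponentially for every closed-loop trajectory of (1) with $\|x^{\mathrm n}(0)-\bar x\|<\epsilon$ that does not excite the omitted modes, i.e., along which*
$$
Z^{\mathsf T}\big(x^{\mathrm n}(t)-\bar x\big)=0. \tag{6}
$$
*In particular, $K$ locally stabilizes the steady state if (6) holds for all feasible initial states near $\bar x$.*

Condition (6) is void if $(A,B)$ is stabilizable, which is the case in which the proof in [12] is carried out. Indeed, $Z^{\mathsf T}(A+BK')=\Lambda Z^{\mathsf T}$ for every $K'$, so stabilizability forces $\mathcal Z=\{0\}$. The condition is also void if $A_{33}$ is stable or $\mathcal X_0=\mathbb R^N$.

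*Proof of Theorem 1.* Let $M=A+BK$ and $\widehat B=W^{\mathsf T}B$. By (4), $M$ maps $\mathcal V$ into itself.

*Step 1: The reduced state decays.* By (4) and (5), we have $\widehat X_+=\widehat A\widehat X_-+\widehat BU_-$, so $\widehat A+\widehat B\widehat K$ is stable. Every solution of $\sigma x=Mx$ in $\mathcal V$ satisfies $Z^{\mathsf T}x=0$ and $\sigma W^{\mathsf T}x=(\widehat A+\widehat B\widehat K)W^{\mathsf T}x$. The rows of $W^{\mathsf T}$ and $Z^{\mathsf T}$ span $\mathcal L$, and therefore
$$
yx(t)\to0\qquad\text{for all }y\in\mathcal L\text{ and }x(0)\in\mathcal V. \tag{7}
$$

*Step 2: The full state decays.* Suppose that the restriction of $M$ to $\mathcal V$ has an unstable eigenvalue $\lambda$. A corresponding left eigenvector is given by a row vector $y$ that does not vanish on $\mathcal V$, while $y(M-\lambda I)$ does. The latter means that $y(M-\lambda I)\in\mathcal Z$. Hence
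$$
y(A-\lambda I)=y(M-\lambda I)-(yB\widehat K)W^{\mathsf T}\in\mathcal L,
$$
and (3) gives $y\in\mathcal L$. Choose $x(0)\in\mathcal V$ with $yx(0)\ne0$. Then $yx(t)=e^{\lambda t}yx(0)$ (or $\lambda^tyx(0)$) does not tend to zero, which contradicts (7). Thus $M$ is stable on $\mathcal V\supseteq\mathcal X_0$, which proves (a).

*Step 3: The nonlinear state decays.* Let $\Phi_t=e^{tM}$ (or $M^t$). By Step 2, there is an integer $\tau\ge1$ with $\|\Phi_\tau v\|\le\frac14\|v\|$ for all $v\in\mathcal V$. The deviation $\xi=x^{\mathrm n}-\bar x$ of the closed loop satisfies $\sigma\xi=M\xi+h(\xi)$ with $h(\xi)=o(\|\xi\|)$. Therefore, as $\xi(0)\to0$,
$$
\xi(t)=\Phi_t\xi(0)+o(\|\xi(0)\|)\qquad\text{uniformly for }0\le t\le\tau. \tag{8}
$$
In discrete time, this is the chain rule. In continuous time, Gronwall's inequality shows that $\xi$ exists on $[0,\tau]$ and is $O(\|\xi(0)\|)$ there, and the remainder in (8) is $\int_0^t\Phi_{t-s}h(\xi(s))\,\mathrm ds$.

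By (8), there are $\epsilon,\gamma>0$ such that $\xi(0)\in\mathcal V$ and $\|\xi(0)\|<\epsilon$ imply
$$
\|\xi(\tau)\|\le\tfrac12\|\xi(0)\|\qquad\text{and}\qquad\|\xi(t)\|\le\gamma\|\xi(0)\|\quad\text{for }0\le t\le\tau.
$$
By (6), the trajectory stays in $\mathcal V$, so these bounds apply again from the times $\tau,2\tau,\dots$ onward. This gives $\|\xi(t)\|\le\gamma\,2^{-\lfloor t/\tau\rfloor}\|\xi(0)\|$ for all $t\ge0$, which proves (b). $\square$

Step 2 replaces both [12, Lem. 1] and the modification of the model. It is shorter because it does not determine the closed-loop spectrum, which the theorem does not ask for.

The rows of $W^{\mathsf T}$ need not span an invariant subspace. If they do, then $C=0$ in (4), and Step 1 also applies to data sampled from infeasible initial states.

## 4 Exciting omitted modes through nonlinear terms

In this section, we show that condition (6) cannot be dropped, and we give the exact condition that can take its place.

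### 4.1 A counterexample

Consider the discrete-time system
$$
\sigma x_1^{\mathrm n}=2x_1^{\mathrm n}+u^{\mathrm n},\qquad \sigma x_2^{\mathrm n}=3x_2^{\mathrm n}+(2x_1^{\mathrm n}+u^{\mathrm n})^2,
$$
with steady state $(0,0)$ and $\mathcal X_0=\operatorname{span}(e_1)$. Here $A=\operatorname{diag}(2,3)$ and $B=e_1$, and we take $W=e_1$ and $Z=e_2$.

The linearized model yields the sample $U_-=-\frac32$, $X_-=e_1$, $X_+=\frac12e_1$. Every pair $(F,G)$ that explains the reduced data satisfies $F-\frac32G=\frac12$, so the data are informative with $\widehat K=-\frac32$. However, the nonlinear closed loop started at $se_1$ with $s\neq0$ has $x_2^{\mathrm n}(t)\ge3^{t-1}s^2/4$ for $t\ge1$ and diverges.

This happens although the nonlinear system can be stabilized: the feedback $u^{\mathrm n}=-2x_1^{\mathrm n}$ takes every feasible initial state to zero in one step. The argument in [12] would replace the eigenvalue $3$ by a stable one. That preserves the feasible trajectories of (2), but the new matrix is no longer the Jacobian of $f$.

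The next proposition shows that the failure is not special to this linearization.

**Proposition 1.** *Let $(A,B)$ and $\mathcal X_0\ne\{0\}$ be such that $\mathcal Z\ne\{0\}$. Then there is a polynomial $f$ with steady state $(0,0)$ and linearization $(A,B)$ for which no controller is locally stabilizing.*

*Proof.* Take $0\ne c\in\mathcal X_0$ and a column $d$ of $Z$. Since $c^{\mathsf T}d=0$, the map $\psi(x)=x+(c^{\mathsf T}x)^2d$ has the inverse $x\mapsto x-(c^{\mathsf T}x)^2d$. Let (1) be the model (2) written in the coordinates $x^{\mathrm n}=\psi(x)$. Then $f$ is polynomial, and its linearization is $(A,B)$ because $\psi(0)=0$ and $\psi'(0)=I$.

For $x^{\mathrm n}(0)=sc$ with $s\ne0$, we have $Z^{\mathsf T}x(0)=-s^2\|c\|^4Z^{\mathsf T}d\ne0$. For every input, $\sigma Z^{\mathsf T}x=\Lambda Z^{\mathsf T}x$, and $\Lambda$ has only unstable eigenvalues. So $Z^{\mathsf T}x(t)$ does not tend to zero, and neither does $x^{\mathrm n}(t)$. $\square$

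Thus, under the hypotheses of Theorem 1 and apart from the trivial case $\mathcal X_0=\{0\}$, the nonlinear conclusion holds for all $f$ with a given linearization if and only if $\mathcal Z=\{0\}$. In that case, Theorem 1 gives it with no further condition.

### 4.2 Relaxing the condition on omitted modes

For an individual $f$, the omitted modes may be excited as long as they stay small and decay.

**Corollary 1.** *Under the hypotheses of Theorem 1, there are $\delta,\Gamma>0$ with the following property. Let $\xi=x^{\mathrm n}-\bar x$ be a closed-loop trajectory, not necessarily satisfying (6), and set $\eta=\max\{\|\xi(0)\|,\ \sup_t\|Z^{\mathsf T}\xi(t)\|\}$. If $\eta<\delta$, then $\|\xi(t)\|\le\Gamma\eta$ for all $t\ge0$, and $\xi(t)\to0$ if and only if $Z^{\mathsf T}\xi(t)\to0$.*

*Proof.* Splitting $v\in\mathbb R^N$ into its components in $\mathcal V$ and $\mathcal V^\perp$ gives a constant $\kappa\ge1$ with $\|\Phi_\tau v\|\le\frac14\|v\|+\kappa\|Z^{\mathsf T}v\|$. Set $a_k=\|\xi(k\tau)\|$. By (8), there are $\epsilon,\gamma>0$ such that $a_k<\epsilon$ implies
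$$
a_{k+1}\le\tfrac12a_k+\kappa\|Z^{\mathsf T}\xi(k\tau)\|\qquad\text{and}\qquad\|\xi(k\tau+t)\|\le\gamma a_k\quad\text{for }0\le t\le\tau.
$$
With $\delta=\epsilon/(2\kappa)$, induction gives $a_k\le2\kappa\eta<\epsilon$ for all $k$, so the bound holds with $\Gamma=2\kappa\gamma$. If $Z^{\mathsf T}\xi(t)\to0$, then $\limsup a_k\le\frac12\limsup a_k$, and hence $\xi(t)\to0$. The converse is immediate. $\square$

Consequently, the closed loop is asymptotically stable in the sense of Lyapunov, relative to the feasible initial states, exactly when the omitted coordinates $Z^{\mathsf T}\xi$ are.

## 5 Conclusions

The stabilization guarantee of context-aware controller inference follows from the implication (3), which restates the definition of the unstable left eigenspace. It confines all unstable left eigenvectors of the closed loop to a space on which the data already certify decay. The proof treats continuous and discrete time together and needs neither a block triangular form nor a modified model. For nonlinear systems, modes that the linearization cannot excite may be omitted only if the nonlinear terms do not destabilize them, and the linearization alone cannot certify this.
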